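\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Lab}{\mathcal{L}}

\begin{document}

\title{Equivalence of Labeled Directed Acyclic Graphs: an elementary proof by exchanging two sinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pensar, Nyman, Koski and Corander characterized when two labeled directed acyclic graphs (LDAGs) encode the same context-specific independencies: their context-specific graphs must be Markov equivalent at every joint outcome. We prove this theorem directly from the definitions. Necessity follows from one distribution in which at most three variables are non-constant. Sufficiency follows by an induction whose step is one application of Bayes' rule. The proof uses no separation criterion, and it dispenses with the regularity and faithfulness assumptions of the original statement.
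\end{abstract}

\section{Introduction}

Two directed acyclic graphs (DAGs) encode the same conditional independencies exactly when they have the same skeleton and the same immoralities \citep{Frydenberg,VermaPearl}. To represent also the context-specific independencies of \citet{Boutilier}, \citet{Pensar} introduced LDAGs, in which a label lists the contexts where an edge is switched off. These models have since been used in structure discovery and causal inference \citep{Hyttinen,Tikka}. The main structural result of \citet{Pensar}, their Theorem 4, reduces equivalence of LDAGs to Markov equivalence of ordinary DAGs, one outcome at a time. Other criteria are available for the larger class of staged trees \citep{GorgenSmith} and the smaller class of CStrees \citep{DuarteSolus}, but the original proof is the only one of this theorem that we know.

Here we give a proof that needs no auxiliary results. In one direction, a single explicit distribution detects both edges and immoralities, and replaces a case analysis involving active trails. In the other, we take one sink from each graph and exchange their factors. This also supplies a step which the original argument asserts without verification.

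Several ingredients are classical. Reversing an edge by Bayes' rule is the arc reversal of \citet{Shachter}, and the comparison of immoralities that justifies it comes from the covered edge argument of \citet{Chickering}. The closest precedent for our induction is Lemma 4.2 of \citet{Kocka}, which connects equivalent unlabeled DAGs by a sequence of reversals, using induction on the number of nodes. We reduce the inductive step to one exchange by following the pattern of the usual proof of the Jordan--H\"older theorem. Separating non-adjacent nodes by earlier nodes, as in \citet{VermaPearl}, and exhibiting a dependence on a small part of the graph, as in \citet{Meek}, are also standard devices.

Section 2 contains the definitions (\ref{sec:prelim}) and the whole proof (\ref{sec:proof}). Section 3 gives two examples and compares the proof with the original one. Section 4 notes some consequences, and the Appendix matches our conventions with those of \citet{Pensar}.

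\section{LDAG models and their equivalence}

\subsection{Preliminaries}\label{sec:prelim}

Let $V$ be a finite set of nodes. Each $k\in V$ carries a variable $X_k$ whose outcome space $\X_k$ is finite and has at least two elements. We write $\X_S=\prod_{k\in S}\X_k$, and $x_S$ for the restriction of $x\in\X_V$ to $S$. The space $\X_\varnothing$ has one element.

In a DAG $G=(V,E)$, the parent set of $k$ is $\Pi_k$ and its \emph{family} is $\Pi_k\cup\{k\}$. A \emph{sink} is a node without children. The \emph{skeleton} is the graph obtained by forgetting directions, and an \emph{immorality} is a configuration $i\to k\leftarrow j$ with $i$ and $j$ distinct and non-adjacent. Like the original proof, we use Markov equivalence in its graphical form: two DAGs are \emph{Markov equivalent} if they have the same skeleton and the same immoralities.

\begin{definition}\textit{Context-specific independence (CSI)}\\
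For disjoint $A,B,C,S\subseteq V$ and $x_C\in\X_C$, a distribution $p$ satisfies $X_A\perp X_B\mid x_C,X_S$ if
\[
p(x_A,x_B,x_C,x_S)\,p(x_C,x_S)=p(x_A,x_C,x_S)\,p(x_B,x_C,x_S)
\]
for all $x_A,x_B,x_S$. Empty sets are omitted from the notation, and $C=\varnothing$ gives conditional independence.
\end{definition}

\begin{definition}\textit{LDAG and context-specific DAG}\\
An LDAG $G_L$ consists of a DAG $G$ and, for each edge $i\to k$, a possibly empty label $\Lab_{(i,k)}\subseteq\X_{\Pi_k\setminus\{i\}}$. For $x\in\X_V$, the DAG $G(x)$ is obtained from $G$ by deleting the edges $i\to k$ with $x_{\Pi_k\setminus\{i\}}\in\Lab_{(i,k)}$.
\end{definition}

The set $\Pi_k\setminus\{i\}$ contains neither $i$, nor $k$, nor any sink. Consequently,
\begin{equation}\label{eq:local}
\begin{gathered}
\text{whether $i$ and $k$ are adjacent in $G(x)$ does not depend}\\
\text{on $x_i$, on $x_k$, or on $x_t$ for a sink $t$ of $G$.}
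\end{gathered}
\end{equation}
We say that a function on $\X_V$ \emph{ignores $i$ at $x$} if its value at $x$ is unchanged by every change of the coordinate $x_i$ alone.

\begin{definition}\textit{Model and CSI-equivalence}\label{def:model}\\
A conditional probability distribution (CPD) for $k$ in $G_L$ is a function $\theta_k\geq0$ on $\X_V$, with $\sum_{x_k}\theta_k=1$, which ignores $i$ at $x$ whenever $i\neq k$ is not a parent of $k$ in $G(x)$. The model $\M(G_L)$ consists of all products $p=\prod_{k\in V}\theta_k$ of CPDs, and $\I(G_L)$ is the set of CSIs that hold throughout $\M(G_L)$. Two LDAGs are CSI-equivalent if $\I(G_L)=\I(G_L^*)$.
\end{definition}

Consider the finest partition of $\X_{\Pi_k}$ in which every set $\{z\}\times\X_i$ with $i\in\Pi_k$ and $z\in\Lab_{(i,k)}$ lies within one \emph{class}. A CPD for $k$ is the same thing as a choice of one distribution on $\X_k$ for each class. This is the minimal reduced table of \citet{Pensar}.

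\begin{definition}\textit{Maximal and regular LDAGs}\\
An LDAG is maximal if, for every edge $i\to k$, a set $\{z\}\times\X_i$ lies within one class only when $z\in\Lab_{(i,k)}$. It is regular if no label $\Lab_{(i,k)}$ is all of $\X_{\Pi_k\setminus\{i\}}$.
\end{definition}

\subsection{Characterization of CSI-equivalence}\label{sec:proof}

The following is Theorem 4 of \citet{Pensar}, without its assumptions that the LDAGs are regular and admit faithful distributions.

\begin{theorem}\label{thm:main}
Let $G_L$ and $G_L^*$ be maximal LDAGs over the same variables. They are CSI-equivalent if and only if $G(x)$ and $G^*(x)$ are Markov equivalent for every $x\in\X_V$. In that case $\M(G_L)=\M(G_L^*)$.
\end{theorem}

\begin{proof}
($\Rightarrow$) Fix $x$ and a topological order of $G^*$. Let $i$ and $j$ be non-adjacent in $G^*(x)$, with $i$ before $j$, and let $S$ consist of the nodes other than $i$ that precede $j$. For $p\in\M(G_L^*)$, summing out the nodes after $j$ gives $p(y_i,y_j,x_S)=p(y_i,x_S)\,\theta_j(y_i,y_j,x_S)$ for all $y_i,y_j$. By \eqref{eq:local}, the last factor does not depend on $y_i$. Hence
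\begin{equation}\label{eq:csi}
X_i\perp X_j\mid x_S\quad\text{belongs to}\quad\I(G_L^*)=\I(G_L).
\end{equation}

We claim that \emph{no $k\in S\cup\{i,j\}$ has both $i$ and $j$ in its family in $G(x)$}. Given such a $k$, define $p\in\M(G_L)$ by the following CPDs.
\begin{itemize}
\item $X_k$ is uniform on $\X_k\setminus\{x_k\}$ when its parent configuration lies in the class of $x_{\Pi_k}$, and uniform on $\X_k$ otherwise.
\item For $l\in\{i,j\}\setminus\{k\}$, the variable $X_l$ is uniform regardless of its parents.
\item Every other $X_l$ is constantly equal to $x_l$.
\end{itemize}
Then $p(x)=0$, but some change of $x_i$ alone makes the probability positive. Indeed, if $i=k$, any change does. Otherwise $i\to k$ is an edge of $G(x)$, so by maximality some change moves $x_{\Pi_k}$ out of its class. The same applies to $j$. As all variables outside $S\cup\{i,j\}$ are constant,
\[
p(x_i,x_j,x_S)=0<p(x_i,x_S)\,p(x_j,x_S).
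\]
This contradicts \eqref{eq:csi} and proves the claim.

For $k\in\{i,j\}$, the claim says that $i$ and $j$ are non-adjacent in $G(x)$. By symmetry, $G(x)$ and $G^*(x)$ have the same skeleton. If now $i\to k\leftarrow j$ is an immorality of $G(x)$, the claim gives $k\notin S$. Thus $k$ comes after $i$ and $j$, and the immorality is present in $G^*(x)$. By symmetry again, the immoralities agree.

\medskip
($\Leftarrow$) We prove $\M(G_L)=\M(G_L^*)$ by induction on $|V|$, without assuming maximality. The case $V=\varnothing$ is trivial. Adjacency at $x$ will refer to the common skeleton of $G(x)$ and $G^*(x)$.

Let $t$ be a sink of $G$ and $s$ a sink of $G^*$. By \eqref{eq:local}, the common skeleton depends on neither $x_s$ nor $x_t$, so the same is true of $G(x)$ and $G^*(x)$. We may therefore delete $s$, $t$ or both from the two LDAGs, dropping the deleted coordinates from the labels. This just deletes the same nodes from every $G(x)$ and $G^*(x)$, which preserves Markov equivalence. By induction, the two LDAGs have the same model after each such deletion.

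If $v$ is a sink of an LDAG, its model consists of the products of a member of the model without $v$ and a CPD for $v$. The parents of a sink are its neighbors, so the constraint on that CPD is that it ignore, at each $x$, the non-neighbors $i\neq v$ of $v$. This settles the case $s=t$.

Let $s\neq t$ and $p\in\M(G_L)$. Split off $t$ from $G_L$ and then, using $\M(G_L-t)=\M(G_L^*-t)$, split off $s$. We obtain $p=q\,\theta_s\theta_t$, where $q$ lies in the common model without $s$ and $t$, and $\theta_s$ does not depend on $x_t$. Following Bayes' rule, put
\begin{equation}\label{eq:bayes}
\theta_t^*=\sum_{x_s}\theta_s\theta_t,\qquad
\theta_s^*=\frac{\theta_s\theta_t}{\theta_t^*},
\end{equation}
with $\theta_s^*=\theta_s$ wherever $\theta_t^*=0$. Then $p=q\,\theta_t^*\theta_s^*$, each new factor sums to one over its own variable, and $\theta_t^*$ does not depend on $x_s$.

We check that the new factors ignore non-neighbors. Write $\{s,t\}=\{v,w\}$, and let $i\neq v$ be non-adjacent to $v$ at $x$. Let $x_i$ vary with the other coordinates fixed.
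\begin{enumerate}
\item[(a)] \emph{The nodes $s$ and $t$ are non-adjacent for every value of $x_i$.} At each of these outcomes $\theta_t$ ignores $s$, so \eqref{eq:bayes} gives $\theta_t^*=\theta_t$ and $\theta_s^*=\theta_s$. Thus $\theta_v^*$ ignores $i$ at $x$, because $\theta_v$ does.
\item[(b)] \emph{They are adjacent for some value of $x_i$.} By \eqref{eq:local}, the neighbors of $i$ do not vary with $x_i$, so $i\neq w$. Moreover, $i$ is not adjacent to $w$. Otherwise, for that value of $x_i$, the path $i-w-v$ would be an immorality in the DAG having $w$ as a sink, but not in the DAG having $v$ as a sink. Hence $i$ is adjacent to neither $s$ nor $t$, whatever the value of $x_s$. No term in \eqref{eq:bayes} then varies with $x_i$, and $\theta_v^*$ ignores $i$ at $x$.
\end{enumerate}
So $\theta_t^*$ is a CPD for the sink $t$ of $G_L-s$, and $\theta_s^*$ is a CPD for the sink $s$ of $G_L^*$. It follows that $q\,\theta_t^*\in\M(G_L-s)=\M(G_L^*-s)$, and then that $p\in\M(G_L^*)$. By symmetry the models are equal, and therefore $\I(G_L)=\I(G_L^*)$.
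\end{proof}

\section{Examples and comparison with the original proof}

Our first example illustrates the two cases of the exchange. Take four binary variables, and let $G$ have the edges $1\to3$, $1\to4$, $2\to4$ and $3\to4$. Let $G^*$ be the same graph with $3\to4$ reversed. In both, use labels to switch off the edge between $2$ and $4$ when $x_1=0$, and the edge between $3$ and $4$ when $x_1=1$. Then $G(x)$ and $G^*(x)$ are always Markov equivalent. The underlying DAGs are not, because $2\to4\leftarrow3$ is an immorality of $G$ only, so no sequence of covered edge reversals connects them. In the proof we have $t=4$ and $s=3$, and the issue is whether $\theta_3^*$ acquires a dependence on $x_2$. When $x_1=1$, the exchange leaves both factors as they were, which is case (a). When $x_1=0$, neither factor involves $x_2$, which is case (b).

The original proof of necessity first obtains equality of the underlying skeletons from Theorems 2 and 3 of \citet{Pensar}. It then treats three cases: a missing edge, an immorality whose ends are non-adjacent in the underlying DAG, and one whose ends are adjacent there. Along the way it uses $d$-separation and infers a dependence from an active trail. That inference needs further justification for LDAGs, as Figure 10 of the same paper shows. In our proof one distribution covers all three cases, and the dependence is read off from a zero probability.

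The original proof of sufficiency is a short paragraph. It takes a faithful distribution, states that each value $p(x)$ factorizes according to $G(x)$, and refactorizes that value according to $G^*(x)$. Our second example shows that this brevity leaves a gap. Take $1\to3\leftarrow2$ with binary variables and both labels equal to $\{0\}$. The classes for node $3$ are $\{00,01,10\}$ and $\{11\}$, and the LDAG is regular and maximal. Let $X_1$ and $X_2$ be independent and uniform, and let $X_3=1$ with probability $1/4$ on the first class and $3/4$ on the second. At $x=(0,0,1)$ the graph $G(x)$ has no edges, and yet
\[
p(x)=\tfrac1{16}\neq\tfrac12\cdot\tfrac12\cdot\tfrac38=p(x_1)\,p(x_2)\,p(x_3).
\]
Thus $p(x)$ need not be the product of the conditional probabilities prescribed by $G(x)$. One can keep the original table entries as factors instead. But refactorizing then involves other outcomes, which have other context-specific graphs, and one must show that the results fit together into CPDs for $G_L^*$. Cases (a) and (b) are that verification. It is short because the only sum is over the value of a sink, on which no graph depends.

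\section{Discussion}

The proof rests on observation \eqref{eq:local}, that a label sees neither the ends of its edge nor any sink. Maximality is used once, to leave a class by changing one parent. Regularity, positivity and faithfulness are not used. When all labels are empty, \eqref{eq:csi} holds for every $x_S$ and is a conditional independence. The argument then proves the criterion of \citet{Frydenberg} and \citet{VermaPearl} for discrete DAG models, so no work has been delegated to that result.

Theorem 3 of \citet{Pensar}, an input to the original proof, now becomes a consequence. In a regular LDAG every edge survives in some $G(x)$, so CSI-equivalent regular maximal LDAGs have the same underlying skeleton.

\begin{thebibliography}{99}

\bibitem[Boutilier et al.(1996)]{Boutilier}
Boutilier C, Friedman N, Goldszmidt M, Koller D (1996) Context-specific independence in Bayesian networks. In: Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence, pp 115--123

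\bibitem[Chickering(1995)]{Chickering}
Chickering DM (1995) A transformational characterization of equivalent Bayesian network structures. In: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence. arXiv:1302.4938

\bibitem[Duarte and Solus(2021)]{DuarteSolus}
Duarte E, Solus L (2021) Representation of context-specific causal models with observational and interventional data. arXiv:2101.09271

\bibitem[Frydenberg(1990)]{Frydenberg}
Frydenberg M (1990) The chain graph Markov property. Scandinavian Journal of Statistics 17:333--353

\bibitem[G\"orgen and Smith(2018)]{GorgenSmith}
G\"orgen C, Smith JQ (2018) Equivalence classes of staged trees. Bernoulli 24:2676--2692

\bibitem[Hyttinen et al.(2018)]{Hyttinen}
Hyttinen A, Pensar J, Kontinen J, Corander J (2018) Structure learning for Bayesian networks over labeled DAGs. Proceedings of Machine Learning Research 72:133--144

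\bibitem[Ko\v{c}ka et al.(2001)]{Kocka}
Ko\v{c}ka T, Bouckaert RR, Studen\'y M (2001) On characterizing inclusion of Bayesian networks. In: Proceedings of the 17th Conference on Uncertainty in Artificial Intelligence. arXiv:1301.2282

\bibitem[Meek(1995)]{Meek}
Meek C (1995) Strong completeness and faithfulness in Bayesian networks. In: Proceedings of the 11th Conference on Uncertainty in Artificial Intelligence, pp 411--418

\bibitem[Pensar et al.(2013)]{Pensar}
Pensar J, Nyman H, Koski T, Corander J (2013) Labeled directed acyclic graphs: a generalization of context-specific independence in directed graphical models. arXiv:1310.1187. Published in Data Mining and Knowledge Discovery 29:503--533 (2015). Theorem and figure numbers refer to the arXiv version

\bibitem[Shachter(1986)]{Shachter}
Shachter RD (1986) Evaluating influence diagrams. Operations Research 34:871--882

\bibitem[Tikka et al.(2019)]{Tikka}
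Tikka S, Hyttinen A, Karvanen J (2019) Identifying causal effects via context-specific independence relations. In: Advances in Neural Information Processing Systems 32. arXiv:2009.09768

\bibitem[Verma and Pearl(1990)]{VermaPearl}
Verma T, Pearl J (1990) Equivalence and synthesis of causal models. In: Proceedings of the 6th Conference on Uncertainty in Artificial Intelligence. See arXiv:1304.1108

\end{thebibliography}

\section*{Appendix}

\citet{Pensar} describe the dependence structure of $G_L$ as the set $\mathcal{J}$ of its local independencies and of those derivable from them, without fixing rules of derivation. Under the hypotheses of their theorem, $\mathcal{J}$ is the set $\I(G_L)$ of Definition \ref{def:model}, whichever rules are chosen. They require $\mathcal{J}$ to hold in every distribution that factorizes according to $G_L$, which gives $\mathcal{J}\subseteq\I(G_L)$. They also assume a faithful distribution, that is, a factorizing distribution with no CSIs outside $\mathcal{J}$, which gives $\I(G_L)\subseteq\mathcal{J}$. Theorem \ref{thm:main} therefore contains their statement.

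Zero probabilities are allowed in $\M(G_L)$, and factorization means that there is one conditional distribution for each class. In the presence of zeros this is stronger than asking only that the statements on the labels hold, possibly vacuously. The stronger meaning is the one underlying the treatment of maximality in \citet{Pensar}. For their Figure 7, they deduce $X_1\perp X_2\mid X_3=1,X_4=1$ from the labels by merging classes. Under the weaker meaning, the distribution with $X_3=X_4=1$ and $X_1=X_2$ uniform would refute that deduction.

Finally, nothing changes if only positive distributions are considered. Mixing each CPD with the uniform one shows that the positive members are dense in $\M(G_L)$. Since CSIs are polynomial equations in $p$, these members determine the same set $\I(G_L)$.

\end{document}
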